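# A SHORT PROOF OF THE MINIMAX RATES FOR BOUNDED LIPSCHITZ GAUSSIAN FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bounded Lipschitz functional is to be recovered from $m$ evaluations, with error measured under a Gaussian law whose covariance eigenvalues have order $j^{-\tau}$, $\tau>1$. Anonymous (2026) proved that the minimax error has order $[\log(m+2)]^{-(\tau+1)/2}$, whether the evaluations are passive and noisy, adaptive and noisy, or adaptive and exact. We give a short, self-contained proof of the full theorem. The new part is the lower bound, whose hard target is the truncated distance to a Poisson point process. Its analysis takes two Poisson probabilities, one Gaussian integral and the deletion of the points in one ball. It needs no partition, disjoint bumps, random signs or packing. The upper bound is a condensed form of the known Hermite argument.

## 1 Introduction

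A Lipschitz condition lets one evaluation of a functional constrain its values nearby. Under an infinite-dimensional Gaussian law, however, small balls carry very little mass. Most test inputs are therefore far from every evaluated point, and recovery is slow.

The main theorem of Anonymous (2026) says exactly how slow. With eigenvalues of order $j^{-\tau}$, the best expected $L^2$ error after $m$ evaluations has order $(\log m)^{-(\tau+1)/2}$. Neither adaptive queries nor exact answers improve this order.

**The difficult step.** Most of the original proof concerns the lower bound. It divides $\mathbb R^k$, for $k\ge10^4$, into $2^k$ random cones and shows that one realization has both small cells and a large total interior. It then places a signed bump in each cell and tracks the posterior law of the signs.

We replace this construction by the random function

$$f_\Pi(x)=\min\{r,\ \operatorname{dist}((x_1,\dots,x_k),\Pi)\},$$

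where $\Pi$ is a Poisson process in $\mathbb R^k$ with one expected point per ball of radius $r$. This function is automatically 1-Lipschitz. Its value at a point fluctuates by about $r/k$, and queries more than $2r$ away reveal nothing about that value. For $k\asymp\log m$ and a suitable $r\asymp k^{-(\tau-1)/2}$, at least half of the Gaussian mass is that far from all $m$ queries. The error is thus at least of order $r/k\asymp(\log m)^{-(\tau+1)/2}$.

The contribution is this proof of the lower bound. The rate and the estimator attaining it are known.

Section 2 compares the available proofs, and Section 3 states the theorem. Section 4 deduces it from two elementary lemmas, which are proved in Appendices B and C. Section 5 records what else the argument gives, and Appendix A treats measurability.

## 2 Related work

**Sharp rates and their proofs.** Adcock et al. (2026b) obtained nonmatching bounds for polynomial spectra and asked for the sharp order. The result proved here is Theorem 1 of Anonymous (2026). Liu (2026) obtains the same scalar rate for nonadaptive randomized designs and large $m$, within a theorem for all output dimensions.

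Liu also gives a second scalar lower bound, based on disjoint bumps at random balls of a torus. It appears to be the closest earlier construction, and the use of random balls for this problem should be credited to it. We have not examined that proof, which is in Liu's Appendix C, and rely on its description in Section 5 of that paper. Our balls overlap freely and are never turned into disjoint bumps, because their positions are themselves the hidden information. Table 1 compares the arguments.

Table 1: Proofs of the lower bound.

| Proof | Hard target | Main steps | Stated for |
|---|---|---|---|
| Anonymous (2026), Appendices B–C | Signed bumps on conic Voronoi cells | Spherical cap estimates, radial concentration, a sphere net, codebook selection, a Lipschitz check across cells, posterior of the signs, clipping | Adaptive queries |
| Liu (2026), Section 5 | Modified Gaussian trigonometric polynomial | Local derivative estimate, Lipschitz cutoff, comparison with the unmodified polynomial, Gaussian conditioning | Nonadaptive designs |
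| Liu (2026), Appendix C | Bumps at random balls of a torus | Include passage to the torus and construction of disjoint bumps | Nonadaptive designs |
| This paper | Truncated distance to a Poisson process | Two Poisson probabilities, one Gaussian integral, deletion of one ball | Adaptive queries |

**Distance functions and random geometry.** The distance to the sample sites is the classical hard function for deterministic designs; see Liu (2026, Section 6), who combines it with a small-ball bound like Lemma 2(b). Against randomized algorithms, the usual tool is Bakhvalov's method of signed disjoint bumps. Dereich et al. (2006, Proposition 1 and Theorem 3) apply it to Voronoi cells for quadrature.

Our ingredients are also classical. Distances to random sets appear in the embedding of Bourgain (1985). The scale $r/k$ comes from the same ratio of ball volumes that governs random ball partitions (Charikar et al., 1998). The field $r-f_\Pi$ is a Boolean random function built from cones (Serra, 1989). The deletion step is an elementary instance of the stopping-set principle for Poisson processes (see Zuyev, 1999), and we prove it directly.

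**Spectral estimation.** Weighted Hermite approximation of Lipschitz maps is developed by Adcock et al. (2026a), and the projection estimator appears in Bizeul & Klartag (2025, Equation (9)). Both Anonymous (2026) and Liu (2026) combine these tools with a generating-function count. We follow them, with minor economies: we expand only functions of finitely many coordinates, and one choice of cutoff serves every $m\ge1$.

## 3 Problem setup and main result

Fix $\tau>1$ and $0<c_\lambda\le C_\lambda<\infty$. On the real space $H=\ell^2$, let $\mu$ be the law of

$$X=(\sqrt{\lambda_j}\,Z_j)_{j\ge1},\qquad Z_j\overset{\rm iid}{\sim}N(0,1),\qquad c_\lambda j^{-\tau}\le\lambda_j\le C_\lambda j^{-\tau}.\tag{1}$$

The learner knows $\mu$. The unknown target lies in

$$\mathcal F=\{f:H\to[-1,1]\ :\ |f(x)-f(y)|\le\|x-y\|_H\ \text{ for all }x,y\in H\}.$$

There are three experiments, in which the $\xi_t$ denote fresh independent $N(0,1)$ variables.

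| Experiment | Evaluation points | Answer at $x_t$ |
|---|---|---|
| $\mathsf P,1$ | $m$ independent draws from $\mu$ | $f(x_t)+\xi_t$ |
| $\mathsf A,1$ | Up to $m$ points of $H$, chosen adaptively | $f(x_t)+\xi_t$ |
| $\mathsf A,0$ | Up to $m$ points of $H$, chosen adaptively | $f(x_t)$ |

A procedure has a random seed $U$ independent of the target. Its queries, its decision to stop and its output $\widehat f\in L^2(\mu)$ are measurable functions of $U$ and the history so far. It must respect the budget almost surely. For an experiment $\mathsf B$, set

$$R_m^{\mathsf B}=\inf_{\widehat f}\sup_{f\in\mathcal F}\mathbb E_f\|\widehat f-f\|_{L^2(\mu)},\qquad Q_m^{\mathsf B}=\inf_{\widehat f}\sup_{f\in\mathcal F}\mathbb E_f\|\widehat f-f\|^2_{L^2(\mu)},$$

with infima over the procedures allowed in $\mathsf B$. Throughout, $L=\log(m+2)>1$ and $q=\tau+1$.

**Theorem 1 (sharp rates; Anonymous, 2026).** There are positive constants $c_R,C_R,c_Q,C_Q$, determined by $\tau,c_\lambda,C_\lambda$, with the following property. For each law (1), each integer $m\ge1$ and each of the three experiments $\mathsf B$,

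$$c_RL^{-q/2}\le R_m^{\mathsf B}\le C_RL^{-q/2},\qquad c_QL^{-q}\le Q_m^{\mathsf B}\le C_QL^{-q}.$$

## 4 Proof of the main result

We reduce the theorem to one lower bound and one upper bound, and prove them in that order.

### 4.1 Comparison of observation models

A learner with exact answers can add noise to them, and a learner who chooses queries can draw them from $\mu$. These simulations and the Cauchy–Schwarz inequality give, for each $\mathsf B$,

$$R_m^{\mathsf A,0}\le R_m^{\mathsf B}\le\big(Q_m^{\mathsf B}\big)^{1/2}\le\big(Q_m^{\mathsf P,1}\big)^{1/2}.\tag{2}$$

It therefore suffices to prove $R_m^{\mathsf A,0}\ge c_RL^{-q/2}$ and $Q_m^{\mathsf P,1}\le C_QL^{-q}$. The other constants are then $c_Q=c_R^2$ and $C_R=C_Q^{1/2}$.

### 4.2 Lower bound via a Poisson distance function

Put

$$k=\lceil L\rceil+1,\qquad \kappa=\min\{1,\sqrt{c_\lambda}/10\},\qquad r=\kappa k^{-(\tau-1)/2}.\tag{3}$$

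Then $2\le k\le3L$, $me^{-k}\le1/2$ and $r\le1$. For $x\in H$ write $\bar x=(x_1,\dots,x_k)$, and let $B_x$ be the closed Euclidean ball of radius $r$ about $\bar x$.

Let $\Pi$ be a homogeneous Poisson process in $\mathbb R^k$ whose intensity gives a ball of radius $r$ one point on average. We use only its basic properties (Last & Penrose, 2017, Chapters 3 and 5). It is a locally finite random set, its restrictions to disjoint Borel sets are independent, and it misses a given ball of radius $\rho$ with probability $\exp(-(\rho/r)^k)$. Define

$$f_\Pi(x)=\min\{r,\ \operatorname{dist}(\bar x,\Pi)\}.\tag{4}$$

Distance functions are 1-Lipschitz and $r\le1$, so $f_\Pi\in\mathcal F$ for every configuration $\Pi$. The value $f_\Pi(x)$ depends only on $\Pi\cap B_x$.

**Lemma 2 (fluctuations and small balls).**

(a) For all $x\in H$ and $t\in\mathbb R$, $\ \mathbb E|f_\Pi(x)-t|\ge r/(5k)$.

(b) For all $z\in\mathbb R^k$, $\ \mu\{x:|\bar x-z|\le2r\}\le e^{-k}$.

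Both parts are direct computations, given in Appendix B.

Take any exact-query procedure, with seed $U$ independent of $\Pi$. Run it on $f_\Pi$ and call its output $\widehat f$. Say that a query $y$ is *near* $x$ if $|\bar y-\bar x|\le2r$. Let $I(x)=1$ if the run makes no query near $x$, and $I(x)=0$ otherwise. By Lemma 2(b), every run satisfies

$$\int I\,d\mu\ge1-me^{-k}\ge\tfrac12.\tag{5}$$

Now fix $x$ and delete the points in its ball, setting $\Pi'=\Pi\setminus B_x$. Run the procedure on $f_{\Pi'}$ with the same seed, and define $\widehat f'$ and $I'(x)$ from this second run.

If $y$ is not near $x$, then $B_y\cap B_x=\emptyset$, so $f_{\Pi'}(y)=f_\Pi(y)$. The two runs therefore have the same history until they both stop or both make a query near $x$. Hence $I'(x)=I(x)$, and $\widehat f'=\widehat f$ when this common value is one. In particular,

$$|f_\Pi(x)-\widehat f(x)|\ \ge\ I'(x)\,|f_\Pi(x)-\widehat f'(x)|.$$

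The quantities $I'(x)$ and $\widehat f'(x)$ are functions of $(U,\Pi')$. The value $f_\Pi(x)$ is a function of $\Pi\cap B_x$, which is independent of $(U,\Pi')$. Conditioning on $(U,\Pi')$ and applying Lemma 2(a) with $t=\widehat f'(x)$ gives

$$\mathbb E|f_\Pi(x)-\widehat f(x)|\ \ge\ \frac r{5k}\,\mathbb EI'(x)=\frac r{5k}\,\mathbb EI(x).\tag{6}$$

Integrate (6) over $x$ and use Tonelli's theorem and (5). A supremum dominates an average, and the $L^2(\mu)$ norm dominates the $L^1(\mu)$ norm, so

$$\sup_{f\in\mathcal F}\mathbb E_f\|\widehat f-f\|_{L^2(\mu)}\ \ge\ \mathbb E\|\widehat f-f_\Pi\|_{L^1(\mu)}\ \ge\ \frac r{10k}=\frac\kappa{10}k^{-q/2}\ \ge\ \frac\kappa{10}(3L)^{-q/2}.\tag{7}$$

This is the required lower bound, with $c_R=3^{-q/2}\kappa/10$.

### 4.3 Upper bound via Hermite approximation

Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials for $N(0,1)$. For a finitely supported sequence $\gamma$ of nonnegative integers, put $H_\gamma(x)=\prod_jh_{\gamma_j}(x_j/\sqrt{\lambda_j})$. These functions are orthonormal in $L^2(\mu)$. For real $s>0$, define

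$$S_s=\Big\{\gamma:\sum_jj^\tau\gamma_j\le s^q\Big\},\qquad V_s=\operatorname{span}\{H_\gamma:\gamma\in S_s\}.$$

**Lemma 3 (size and accuracy of the Hermite space).** There is a constant $K_\tau\ge1$, depending only on $\tau$, such that for all $s>0$:

(a) $|S_s|\le e^{K_\tau s}$.

(b) $\operatorname{dist}_{L^2(\mu)}(f,V_s)^2\le C_\lambda s^{-q}$ for every $f\in\mathcal F$.

Appendix C contains the proof. Given passive data $(X_t,Y_t)_{t\le m}$, use

$$\widehat f=\sum_{\gamma\in S_s}\widehat c_\gamma H_\gamma,\qquad\widehat c_\gamma=\frac1m\sum_{t=1}^mY_tH_\gamma(X_t).$$

Each $\widehat c_\gamma$ has mean $\langle f,H_\gamma\rangle$. Its variance is at most $2/m$, because $\mathbb E[Y_t^2\mid X_t]\le2$. By orthonormality and Lemma 3,

$$\mathbb E_f\|\widehat f-f\|_{L^2(\mu)}^2=\operatorname{dist}_{L^2(\mu)}(f,V_s)^2+\sum_{\gamma\in S_s}\operatorname{Var}(\widehat c_\gamma)\le C_\lambda s^{-q}+\frac{2e^{K_\tau s}}m.$$

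Take $s=L/(2K_\tau)$. Since $m\ge e^L/3$, the last term is at most $6e^{-L/2}$. Also $L^qe^{-L/2}\le(2q/e)^q\le q^q$. Thus, for every $m\ge1$,

$$Q_m^{\mathsf P,1}\le\big[C_\lambda(2K_\tau)^q+6q^q\big]L^{-q}.\tag{8}$$

Inequalities (2), (7) and (8) prove Theorem 1. ∎

## 5 Other input laws and query budgets

The lower bound uses neither Gaussianity nor independence of the coordinates. It also allows a weaker loss and a random number of queries.

**Corollary 4 (bounded marginal densities).** Fix $\tau>1$ and $c_\lambda>0$. Let $\mu$ be a Borel probability measure on $H$ whose first $k$ coordinates have a joint density bounded by $(2\pi c_\lambda k^{-\tau})^{-k/2}$, for every $k$. Suppose an exact-query procedure makes at most $m$ queries in expectation on each $f\in\mathcal F$. Then

$$\sup_{f\in\mathcal F}\mathbb E_f\|\widehat f-f\|_{L^1(\mu)}\ge c_RL^{-q/2}.$$

*Proof.* The proof of Lemma 2(b) uses only this density bound. Assign output zero to any run that never stops; the derivation of (6) is then unchanged. If the run on $f_\Pi$ makes $T$ queries, (5) becomes $\mathbb E\int I\,d\mu\ge1-e^{-k}\,\mathbb ET\ge1/2$. Integrate (6) as before. ∎

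Anonymous (2026) also treats unknown covariance and finite observations. The sample-size lower bounds there (Theorem 3 and Corollaries 4 and 6 of that paper) are deduced from the lower bound of Theorem 1, so they too no longer need the conic partition. The upper bounds for those models are separate results and are not reproved here.

## 6 Conclusion

The exponent $(\tau+1)/2$ in the lower bound has two sources. With $k\asymp\log m$, the queries stay at distance of order $k^{-(\tau-1)/2}$ or more from half of the inputs. In dimension $k$, the distance to the nearest Poisson point has relative fluctuation of order $1/k$. The function (4) turns the product of these scales into an error that no adaptive procedure can avoid, and Hermite projection attains the same order from passive noisy data.

## AI USE STATEMENT

An AI system developed the argument and wrote this paper. The proofs have not been formally verified.

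## REFERENCES

Ben Adcock, Michael Griebel, and Gregor Maier. The Sample Complexity of Learning Lipschitz Operators with respect to Gaussian Measures, 2026a. arXiv:2410.23440v4.

Ben Adcock, Gregor Maier, and Rahul Parhi. Towards Sharp Minimax Risk Bounds for Operator Learning, 2026b. arXiv:2512.17805v2.

Anonymous. Sharp Minimax Rates for Bounded Lipschitz Gaussian Functionals, 2026. Manuscript under review for ICLR 2027.

Pierre Bizeul and Boaz Klartag. Entropy and Learning of Lipschitz Functions under Log-Concave Measures, 2025. arXiv:2509.10355.

Vladimir I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

Jean Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel Journal of Mathematics*, 52:46–52, 1985.

Moses Charikar, Chandra Chekuri, Ashish Goel, Sudipto Guha, and Serge Plotkin. Approximating a finite metric by a small number of tree metrics. In *Proceedings of the 39th Annual Symposium on Foundations of Computer Science*, 1998.

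Steffen Dereich, Thomas Müller-Gronbach, and Klaus Ritter. Infinite-Dimensional Quadrature and Quantization, 2006. arXiv:math/0601240.

Günter Last and Mathew Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

Yi Liu. Sharp Minimax Rates for Learning Lipschitz Operators under Product Measures, 2026. arXiv:2612.00555.

Jean Serra. Boolean random functions. *Journal of Microscopy*, 156:41–63, 1989.

Sergei Zuyev. Stopping sets: Gamma-type results and hitting properties. *Advances in Applied Probability*, 31:355–366, 1999.

## A Measurability conventions

**Pointwise values of the output.** Choose Borel functions $g_1,g_2,\dots$ dense in $L^2(\mu)$. For $g\in L^2(\mu)$, let $n_l(g)$ be the least $n$ with $\|g-g_n\|_{L^2(\mu)}\le2^{-l}$. Define $g(x)=\lim_lg_{n_l(g)}(x)$ where a finite limit exists, and $g(x)=0$ elsewhere. This is jointly Borel in $(g,x)$. It represents $g$ because the approximation errors are summable. All outputs in Section 4.2 are evaluated by this rule.

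**Runs.** The value $f_\Pi(x)$ is measurable in $\Pi$ and continuous in $x$, hence jointly measurable. By induction on the queries, the history is measurable in $(U,\Pi)$. So $\widehat f(x)$ and $I(x)$ are measurable in $(U,\Pi,x)$.

In Theorem 1, a procedure that attempts query number $m+1$ may be stopped with output zero. This leaves its risk at every target unchanged and makes the budget hold on every run.

## B Fluctuations and small balls

**Proof of Lemma 2(a).** If $\Pi$ misses $B_x$, then $f_\Pi(x)=r$. This event has probability $e^{-1}>1/5$. If $\Pi$ meets the concentric ball of radius $r-r/k$, then $f_\Pi(x)\le r-r/k$. Since $(1-1/k)^k\ge1/4$ for $k\ge2$, this second event has probability

$$1-\exp\big(-(1-1/k)^k\big)\ge1-e^{-1/4}>1/5.$$

The two events are disjoint. Therefore, for every real $t$,

$$\mathbb E|f_\Pi(x)-t|\ge\tfrac15(r-t)_++\tfrac15\big(t-r+r/k\big)_+\ge\frac r{5k}.\qquad∎$$

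**Proof of Lemma 2(b).** By (1), the density of $\bar X$ is at most $(2\pi c_\lambda k^{-\tau})^{-k/2}$. A ball of radius $2r$ in $\mathbb R^k$ has volume at most

$$\int_{\mathbb R^k}\exp\Big(\frac k2-\frac{k|v|^2}{8r^2}\Big)\,dv=\Big(\frac{8\pi er^2}k\Big)^{k/2},$$

because the integrand is at least one for $|v|\le2r$. Multiplying the two bounds and using (3) and $e^3<25$ gives

$$\mu\{x:|\bar x-z|\le2r\}\le\Big(\frac{4e\kappa^2}{c_\lambda}\Big)^{k/2}\le\Big(\frac e{25}\Big)^{k/2}\le e^{-k}.\qquad∎$$

## C Hermite counting and approximation

**Proof of Lemma 3(a).** The function $\psi(u)=-\log(1-e^{-u^\tau})$ is positive and decreasing on $(0,\infty)$. It is integrable, being asymptotic to $\tau\log(1/u)$ at zero and to $e^{-u^\tau}$ at infinity. Put $K_\tau=1+\int_0^\infty\psi(u)\,du$.

Every $\gamma\in S_s$ satisfies $\sum_j\gamma_j(j/s)^\tau\le s$. Summing a geometric series in each coordinate gives

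$$|S_s|\le\sum_\gamma\exp\Big(s-\sum_j\gamma_j(j/s)^\tau\Big)=\exp\Big(s+\sum_{j\ge1}\psi(j/s)\Big)\le e^{K_\tau s}.$$

The last step uses $\psi(j/s)\le s\int_{(j-1)/s}^{j/s}\psi(u)\,du$. ∎

**Proof of Lemma 3(b).** We use two standard facts about Hermite polynomials (Bogachev, 1998, Chapter 1). Their products in $d$ variables form an orthonormal basis of $L^2(N(0,I_d))$. With $\varphi$ the standard normal density, Rodrigues' formula gives $(h_{n-1}\varphi)'=-\sqrt n\,h_n\varphi$ for $n\ge1$.

Suppose first that $f\in\mathcal F$ depends only on $x_1,\dots,x_d$, and expand $f=\sum_{\gamma\in\mathbb N_0^d}c_\gamma H_\gamma$. By Rademacher's theorem, $f$ is differentiable almost everywhere, with $|\nabla f|\le1$. It is also bounded and absolutely continuous on lines. Writing $e_j$ for the $j$th unit index, integration by parts in $x_j$ gives

$$\langle\partial_jf,H_{\gamma-e_j}\rangle=\sqrt{\gamma_j/\lambda_j}\;c_\gamma\qquad(\gamma_j\ge1).$$

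Apply Bessel's inequality to each $\partial_jf$ and sum over $j$:

$$\sum_\gamma c_\gamma^2\sum_j\frac{\gamma_j}{\lambda_j}\le\int|\nabla f|^2\,d\mu\le1.$$

For $\gamma\notin S_s$, the inner sum exceeds $s^q/C_\lambda$ by (1). Hence $\sum_{\gamma\notin S_s}c_\gamma^2\le C_\lambda s^{-q}$, which proves the claim for such $f$.

For general $f\in\mathcal F$, the functions $f_d(x)=f(x_1,\dots,x_d,0,0,\dots)$ belong to $\mathcal F$. They converge to $f$ pointwise and boundedly, hence in $L^2(\mu)$. Distance to $V_s$ is continuous on $L^2(\mu)$, so the bound passes to $f$. ∎
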